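# How Many Counters Must an Interval Change? Tight Bounds for Linear Size of Join Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch with $O(\epsilon^{-2})$ counters estimates the size of join of frequency vectors $x$ and $z$ with error $\epsilon\|x\|\|z\|$. With hashing, a point changes only one counter. With fast range-summable random variables, an interval changes all of them. In this paper we determine how many counters an interval has to change. We consider linear sketches with $k$ real counters over a domain of size $N$ that meet the error bound, with probability $2/3$, for every pair of real vectors. We prove that: (a) for $\epsilon\le1/2$ and $32\epsilon^{-2}\le k\le N$, the optimal worst-case number of changed counters is $\Theta(\min\{\epsilon^{-2},\log(\epsilon^2N)/\log(\epsilon^2k)\})$, (b) if $N\ge\epsilon^{-2}$, an explicit scheme changes only $s$ counters per end-point and has size $O(s^2\epsilon^{-2}(\epsilon^2N)^{1/s})$, (c) with $n=\log(\epsilon^2N)$, this size is optimal up to a factor $n^{O(1)}$ when $\epsilon\le n^{-4}$ and $s$ is at most a small multiple of $n/\log n$. The lower bounds allow any generating scheme, seed length and estimator.

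## 1. INTRODUCTION

Spatial joins, $L^1$-differences and histogram construction all lead to size of join problems in which a relation arrives as a stream of intervals. Rusu and Dobra [16] compare two ways of applying AMS-sketches [3] to such a stream. The first sums the random variables of an interval quickly, using a scheme such as EH3 or Reed-Muller. The second, dyadic mapping (DMAP) [11], replaces the interval by its dyadic cover. They measure the time needed to update one counter. Work on range-summation with higher independence [7, 13] addresses the same quantity.

An accurate estimate, however, needs about $\epsilon^{-2}$ counters, and this work is repeated for each of them. For points the repetition can be avoided, since a hash sketch [8, 9, 19] changes a single counter. We ask whether some generating scheme gives intervals the same advantage.

Upper bounds are known. Rusu and Dobra [17] reduce the update time of both interval methods and evaluate the results experimentally. Hashing the Haar coefficients of the input, as in [10], changes $O(\log N)$ counters. The closest lower bounds are those of Larsen et al. [12] and Nelson and Nguyen [14]. They concern points and depend on a very small failure probability or on a guarantee for many vectors at once. At constant failure probability they give nothing, as the hash sketch shows they must. We know of no earlier bound that separates intervals from points.

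Our results hold for the real linear sketches of Definition 1, with $\epsilon\le1/2$:

- We show that the optimal number of counters changed by an interval is
$$\Theta\left(\min\left\{\frac1{\epsilon^2},\ \frac{\log(\epsilon^2N)}{\log(\epsilon^2k)}\right\}\right)$$
whenever $32\epsilon^{-2}\le k\le N$. Thus a sketch of size $O(\epsilon^{-2})$ must change either a constant fraction of its counters or $\Omega(\log(\epsilon^2N))$ of them.

- We give a scheme that processes an end-point with $O(s)$ hash evaluations and changes $s$ counters, for any $s\ge1$. Its size is $O(s^2\epsilon^{-2}(\epsilon^2N)^{1/s})$ for $N\ge\epsilon^{-2}$.

- We show that the exponent $1/s$ is exact. For fixed $s$ and $\beta>0$, and any small enough constant $\epsilon$, the size must be $\Omega(N^{(1-\beta)/s})$. For fixed $s$ and inverse polylogarithmic or smaller $\epsilon$, as specified in Theorem 5, the bounds agree up to polylogarithmic factors.

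Section 2 defines the model and Section 3 presents the schemes. Section 4 proves the lower bound, which is the main result. Section 5 compares the bounds and Section 6 concludes.

## 2. PRELIMINARIES

Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{0,\dots,m-1\}$. Throughout, $0<\epsilon\le1/2$ and $n=\log(\epsilon^2N)$.

### 2.1 Sketches and Update Cost

The size of join of two relations with frequency vectors $x,z\in\mathbb R^N$ is $\langle x,z\rangle$. For an end-point $0\le i\le N$, let $\chi_i$ be the indicator vector of $[0,i)$. Inserting the interval $[i,j)$ adds $\chi_j-\chi_i$ to $x$.

**Definition 1 (sketch).** *An $(\epsilon,k,s)$-sketch consists of a matrix $\Pi\in\mathbb R^{k\times N}$ and a measurable estimator $\mathrm{Est}$, both determined by a random seed, such that:*

1. *for all $x,z\in\mathbb R^N$, with probability at least $2/3$,*
$$|\mathrm{Est}(\Pi x,z)-\langle x,z\rangle|\le\epsilon\|x\|\|z\|;$$
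2. *for every seed and every $i$, the vector $\Pi\chi_i$ has at most $s$ nonzero entries.*

An interval then changes at most $2s$ counters. Conversely, if every interval changes at most $s$ counters, condition 2 holds. The estimator sees all of $z$, so the lower bound applies however the second relation is summarized. Our schemes need only a sketch of $z$.

Real inputs are customary in lower bounds for linear sketches [5], since one unrestricted real counter could encode an entire integer vector. For the usual estimators, a variance bound on ordinary relations already implies condition 1.

**Proposition 1.** *Suppose that $\mathrm{Est}$ is bilinear and has mean squared error at most $\epsilon^2\|x\|^2\|z\|^2/12$ for all nonnegative integer vectors $x,z$. Then condition 1 holds.*

PROOF. The error is bilinear in $(x,z)$, and its second moment is a polynomial in $(x,z)$. By scaling and continuity, the bound extends to nonnegative real vectors. Split general $x$ and $z$ into positive and negative parts. Since $\|x^+\|+\|x^-\|\le\sqrt2\|x\|$, the triangle inequality bounds the root mean squared error by $\epsilon\|x\|\|z\|/\sqrt3$. Markov's inequality completes the proof. □

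### 2.2 Hash Sketches

We use the standard hash sketch [8, 9, 19], with vectors in place of frequencies. Let $T$ be a random map into $[m]$ with $\Pr[T(c)=T(c')]\le1/m$ for $c\ne c'$. Independently, let $\xi$ be a 4-wise independent $\pm1$ family. For $x$ divided into blocks $x_c$ of equal length, define $\tilde x$ by its blocks
$$\tilde x_q=\sum_{c:\,T(c)=q}\xi(c)x_c,\qquad q\in[m].\tag{1}$$

**Proposition 2.** *The product $\langle\tilde x,\tilde z\rangle$ has mean $\langle x,z\rangle$ and variance at most $\frac2m\|x\|^2\|z\|^2$.*

PROOF. The error is the sum of $\xi(c)\xi(c')(\langle x_c,z_{c'}\rangle+\langle x_{c'},z_c\rangle)$ over the colliding pairs $c<c'$. The products of signs have mean zero and are orthogonal. Hence the variance is at most $\frac2m\sum_{c\ne c'}\langle x_c,z_{c'}\rangle^2$, and Cauchy-Schwarz gives the bound. □

### 2.3 Dyadic Intervals

A dyadic interval has the form $[q2^t,(q+1)2^t)$. For a dyadic $D$ with $|D|\ge2$, let $\psi_D$ equal $1$ on the left half of $D$, $-1$ on the right half, and $0$ elsewhere. A function $f$ on a dyadic interval $S$ has the Haar expansion
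$$f=\bar f\,\mathbf 1_S+\sum_{D\subseteq S,\ |D|\ge2}f_D\,\psi_D.\tag{2}$$
Here $\bar f$ is the average of $f$, and $f_D$ is half the difference between its averages on the two halves of $D$.

## 3. INTERVAL SKETCHING SCHEMES

Both schemes hash entire nodes of a $b$-ary tree. Inside a node they store differences, so a run of consecutive children is recorded at its ends.

### 3.1 Chained Scheme

Fix $s\ge1$, and put $m=\lceil12s/\epsilon^2\rceil$ and $b=\lfloor(N/m)^{1/s}\rfloor+1$. Since $N<mb^s$, each key or end-point has digits $(d_1,\dots,d_s)\in[mb]\times[b]^{s-1}$, most significant first. We pad vectors with zeros and identify $[m]\times[b]$ with $[mb]$.

The sketch has tables $K_1,\dots,K_s$ of $mb$ counters each. Its seed consists of independent pairs $(T_j,\xi_j)$, $1\le j<s$, defined on $[mb]$ as in Section 2.2. Algorithm 1 adds $\lambda\chi_i$ to the input. Composing hash sketches one digit at a time is an idea used for tensors by Ahle et al. [1]. The tables let us postpone most of that composition until a query arrives.

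**Algorithm 1** EndPoint($i=(d_1,\dots,d_s)$, $\lambda$)

1. $c\leftarrow d_1$; add $\lambda$ to $K_1[c]$
2. **for** $j=1,\dots,s-1$ **do**
3. &emsp; $\lambda\leftarrow\lambda\,\xi_j(c)$; $c\leftarrow(T_j(c),d_{j+1})$
4. &emsp; add $\lambda$ to $K_{j+1}[c]$

**Example 1.** *Take $s=2$, $b=4$ and $i=22=(5,2)$, and suppose $T_1(5)=1$ and $\xi_1(5)=-1$. Inserting $[0,22)$ adds $1$ to $K_1[5]$, which records the five complete blocks in $[0,20)$. It also adds $-1$ to $K_2[1,2]$, which records the keys $20$ and $21$.*

**Theorem 1.** *If $N\ge\epsilon^{-2}$, the chained scheme is an $(\epsilon,k,s)$-sketch with $k=smb=O(s^2\epsilon^{-2}(\epsilon^2N)^{1/s})$.*

PROOF. Put $x^{(1)}=x$. Given $x^{(j)}$, indexed by $[mb]\times[b]^{s-j}$, apply (1) to its first index using $(T_j,\xi_j)$. Merging the bucket index with the next digit gives $x^{(j+1)}$. Define $z^{(j)}$ likewise, and let $Y_j=\langle x^{(j)},z^{(j)}\rangle$. The estimate is $Y_s$.

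By Proposition 2, $Y_j$ is a martingale and $E\|x^{(j)}\|^4\le(1+2/m)^{j-1}\|x\|^4$, and similarly for $z$. Proposition 2 and Cauchy-Schwarz then give
$$E(Y_{j+1}-Y_j)^2\le\tfrac2m\left(1+\tfrac2m\right)^{j-1}\|x\|^2\|z\|^2.$$
The coefficients sum to $(1+2/m)^{s-1}-1\le e^{\epsilon^2/6}-1\le\epsilon^2/3$. Chebyshev's inequality gives the required accuracy.

It remains to recover $x^{(s)}$ from the tables. Compute
$$y_1[c]=\sum_{c'>c}K_1[c'],\qquad y_{j+1}[q,d]=\sum_{c:\,T_j(c)=q}\xi_j(c)y_j[c]+\sum_{d'>d}K_{j+1}[q,d'].$$
We claim that $y_s=x^{(s)}$. By linearity it suffices to take $x=\chi_i$. Suppose Algorithm 1 adds the sign $\lambda_j$ to $K_j[c_j]$. Then, comparing strings lexicographically,
$$x^{(j)}[c,v]=y_j[c]+\lambda_j\,\mathbf 1[c=c_j]\;\mathbf 1[v<(d_{j+1},\dots,d_s)].$$
For $j=1$ this is the definition of $\chi_i$. To pass to $j+1$, apply (1) and split the last indicator according to whether the first digit of $v$ is less than or equal to $d_{j+1}$. The first case gives the second sum in $y_{j+1}$, and the second gives the new last term. For $j=s$ both strings are empty and the last term vanishes. □

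### 3.2 Wavelet Scheme

The factor $s^2$ matters when the size must stay close to $\epsilon^{-2}$. An orthogonal decomposition removes it, at the price of two counters per level. For $b=2$ this is essentially the wavelet-domain sketch of [10].

**Theorem 2.** *Let $m=\lceil6/\epsilon^2\rceil$. If $b\ge2$ and $h\ge1$ are integers with $N\le mb^h$, there is an $(\epsilon,2mb,2h)$-sketch.*

PROOF. Pad the domain to size $mb^h$, divide it into $mb$ top blocks, and build a $b$-ary tree on each block. Let $x_{\rm top}\in\mathbb R^{mb}$ list the block sums divided by the square root of the block length. For an internal node $v$ whose children have length $\ell$, let $x_v[d]$ be $\sqrt\ell$ times the difference between the averages of $x$ on child $d$ and on $v$. Orthogonality gives
$$\langle x,z\rangle=\langle x_{\rm top},z_{\rm top}\rangle+\sum_v\langle x_v,z_v\rangle.$$
Keep $x_{\rm top}$ exactly, and apply (1) to the collection of all $x_v$. Proposition 2 and Chebyshev's inequality give the required accuracy.

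Store $x_{\rm top}$ in the basis $\mathbf 1_{[0,d)}$, $1\le d\le mb$. Each bucket is a vector in $\mathbb R^b$ with sum zero. Store it in the basis $\phi_1,\dots,\phi_{b-1}$, where $\phi_d=\mathbf 1_{[0,d)}-(d/b)\mathbf 1$. Note that $\phi_0=\phi_b=0$. At most $2mb$ counters are used.

For $x=\chi_i$, at most one node on each of the $h-1$ internal levels has $x_v\ne0$. If $i$ lies at offset $(d+\theta)\ell$ in that node, with $0\le\theta<1$, then
$$x_v=\sqrt\ell\,\big((1-\theta)\phi_d+\theta\phi_{d+1}\big).$$
Similarly, $x_{\rm top}$ involves at most two basis vectors. Thus at most $2h$ counters change. □

## 4. LOWER BOUND

This section proves that no linear sketch does substantially better.

**Theorem 3.** *There is an absolute constant $0<c\le1$ with the following property. Let $0<\beta\le1/2$, and suppose an $(\epsilon,k,s)$-sketch exists with*
$$1\le s\le c\cdot\min\left\{\frac{\beta^8}{\epsilon^2},\ \frac{\beta n}{\log(1/\beta)}\right\}.$$
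*Then*
$$k\ge c\,\beta^8\,\epsilon^{-2}\,(\epsilon^2N)^{(1-\beta)/s}.\tag{3}$$

We start from cell sampling [15, 18], which Larsen et al. [12] brought to streams. If $k$ is small, there is a large set $Z$ of end-points that together use few counters. Intervals with end-points in $Z$ are therefore sketched into a space of low dimension.

The difficulty is that $Z$ depends on the seed, while the input must be chosen without it. We show that around a random point, at many scales, an average of such intervals has rapidly decreasing Haar coefficients. One Gaussian input, independent of the seed, has substantial variance in all these directions at once.

Throughout the section, put
$$\alpha=\frac\beta4,\qquad\gamma=\frac\beta{512},\qquad\Delta=\left\lceil2\log\frac{16}\gamma\right\rceil,\qquad L=\left\lceil\frac{1024\,s\Delta}\beta\right\rceil.$$
We use $R\ge1$ disjoint dyadic intervals of length $2^H$, called *segments*, where $R2^H\le N$ and $H\ge L$. The integers $R$ and $H$ are chosen in Section 4.6.

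### 4.1 Saturated Intervals

Let $Z$ be a subset of a segment. Define $\mathrm{cap}(\{i\})=\mathbf 1[i\in Z]$. For a dyadic subinterval $D$ with halves $D'$ and $D''$, define
$$\mathrm{cap}(D)=\min\{|D|^\alpha,\ \mathrm{cap}(D')+\mathrm{cap}(D'')\}.$$
Call $D$ *saturated* if $|D|\ge2$ and $\mathrm{cap}(D)=|D|^\alpha$. Call $i\in Z$ *poor* if it lies in at most $\beta H/4$ saturated intervals. Part (a) below is the tree construction behind Frostman's lemma [6], and part (b) is a variant of Kraft's inequality.

**Proposition 3.** *(a) If $S$ is a half of a saturated interval, there is a probability measure $\nu$ on $Z\cap S$ such that*
$$\nu(D)\le\frac6\beta\left(\frac{|D|}{|S|}\right)^\alpha\quad\text{for every dyadic }D\subseteq S.\tag{4}$$
*(b) At most $2^{\beta H/2}$ points of $Z$ are poor.*

PROOF. (a) Every dyadic $S$ carries a measure on $Z\cap S$ of total mass $\mathrm{cap}(S)$ that gives each dyadic $D\subseteq S$ mass at most $|D|^\alpha$. This follows by induction: add the measures of the two halves, and scale down if necessary. If the parent of $S$ is saturated, then $\mathrm{cap}(S)\ge(2^\alpha-1)|S|^\alpha$. Normalize the measure and use $2^\alpha-1\ge\alpha\ln2\ge\beta/6$.

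(b) Let $a_D(i)$ count the saturated intervals that contain $i$ and are contained in $D$. We show by induction that
$$\sum_{i\in Z\cap D}2^{-a_D(i)}\le\mathrm{cap}(D).$$
Singletons satisfy this. If a longer $D$ is not saturated, add the inequalities of its halves. If it is saturated, the sum is at most $\frac12(\mathrm{cap}(D')+\mathrm{cap}(D''))\le|D|^\alpha$. For the whole segment the bound is at most $2^{\beta H/4}$, and each poor point contributes at least $2^{-\beta H/4}$. □

### 4.2 Sampling the Counters

Fix the seed, and let $\sigma(i)$ be the support of $\Pi\chi_i$. Form $U$ by keeping each counter independently with probability $p>0$. Independently, choose $X$ uniformly in a segment. For a set $W$ of counters, let $Z(W)$ consist of the points $i$ of that segment with $\sigma(i)\subseteq W$.

We enlarge the sample to $U\cup\sigma(X)$, so that $X$ itself is always covered. Adding a member of a set family to a random sample is a device from the sunflower bound of Alweiss et al. [4].

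**Proposition 4.** *If $p^{-s}\le2^{(1-\beta)H}$, then $X$ is poor in $Z(U\cup\sigma(X))$ with probability at most $2^{-\beta H/2}$.*

PROOF. For $W\supseteq\sigma(i)$, we have
$$\Pr[U\cup\sigma(i)=W]=p^{-|\sigma(i)|}\Pr[U=W]\le p^{-s}\Pr[U=W].$$
The probability in question is therefore at most
$$2^{-H}p^{-s}\sum_W\Pr[U=W]\cdot\#\{\text{poor points of }Z(W)\}.$$
Apply Proposition 3(b). □

### 4.3 The Hard Input

Choose a uniform *center* $X_r$ in each segment $r$, and a uniform $L$-element set of *levels* $\mathcal L\subseteq[H]$. These choices are independent of each other and of the seed. Together they form the *configuration*.

For a pair $j=(r,t)$ with $t\in[H]$, let $A_j$ be the dyadic interval of length $2^t$ containing $X_r$, and let $S_j$ be its sibling. Let $J_j$ be the part of $A_j$ between the center and the sibling:
$$J_j=\begin{cases}\{i\in A_j:i\ge X_r\}&\text{if }S_j\text{ is to the right of }A_j,\\ \{i\in A_j:i<X_r\}&\text{otherwise.}\end{cases}$$
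The *generators* of $j$ are the vectors
$$z_j=2^{-t/2}\mathbf 1_{J_j},\qquad2^{-t/2}\mathbf 1_{S_j},\qquad2^{-t/2}\left(\frac{|D|}{|S_j|}\right)^{\alpha/4}\psi_D,$$
where $D$ ranges over the dyadic subintervals of $S_j$ of length at least 2. Since $1-2^{-y}\ge y/2$ for $0\le y\le1$,
$$\sum_{l\ge0}2^{-\alpha l/2}\le\frac{16}\beta.\tag{5}$$
The squared norms of the generators of $j$ thus sum to at most $2+16/\beta\le17/\beta$.

Call the $M=RL$ pairs with $t\in\mathcal L$ *active*. Let $F$ be the matrix whose columns are their generators, with separate columns for each pair. For independent standard Gaussian vectors $g$ and $g'$, the input is
$$x=Fg,\qquad z=\sum_{j\text{ active}}g'_jz_j.$$
For every configuration, $E\|x\|^2\le\tau:=17M/\beta$ and $E\|z\|^2\le M$.

Let $P$ be the orthogonal projection onto the kernel of $\Pi F$. Define
$$w_j=PF^{\mathsf T}z_j,\qquad\Lambda=\sum_{j\text{ active}}\|w_j\|^2.$$
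The *residual* $\Lambda$ depends only on the seed and the configuration. It is the expected variance of $\langle x,z\rangle$ that remains once $\Pi x$ and $z$ are known.

### 4.4 Residual of an Accurate Sketch

**Proposition 5.** *With probability at least $1/2$ over the seed and the configuration, $\Lambda\le1200^2\epsilon^2\tau M$.*

PROOF. Put $a=6\epsilon\sqrt{\tau M}$, and fix a seed and a configuration with $\Lambda>(200a)^2$. By Markov's inequality, $\epsilon\|x\|\|z\|>a$ with probability at most $1/6$.

Condition on $g'$ and $g-Pg$. This fixes $z$ and $\Pi x$, and hence the estimate. Since $Pg$ is independent of these variables, $\langle x,z\rangle$ is now Gaussian with variance
$$V=\Big\|\sum_jg'_jw_j\Big\|^2.$$
As a function of $g'$, $V$ is a quadratic form with eigenvalues $\lambda_i\ge0$ that sum to $\Lambda$. Therefore
$$\Pr\left[V\le\frac\Lambda{400}\right]\le e^{1/2}E\,e^{-200V/\Lambda}=e^{1/2}\prod_i\left(1+\frac{400\lambda_i}\Lambda\right)^{-1/2}\le\sqrt{\frac e{401}}<\frac1{12}.$$
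When $V>\Lambda/400>100a^2$, the estimate is within $a$ of $\langle x,z\rangle$ with conditional probability at most $2a/\sqrt{2\pi V}<1/12$.

For this seed and configuration, the sketch thus succeeds with probability at most $1/6+1/12+1/12=1/3$. The input is independent of the seed, so the overall success probability is at least $2/3$. If $q$ is the probability in the statement, then $2/3\le q+(1-q)/3$, which gives $q\ge1/2$. □

### 4.5 Residual of a Small Sketch

**Proposition 6.** *Suppose $k\le Rs\,2^{(1-\beta)H/s}$. For every seed, with probability at least $11/16$ over the configuration, $\Lambda\ge Rs\gamma^2\beta^2/5$.*

PROOF. Draw $U$ as in Section 4.2 with $p=\min\{1,Rs/k\}$, independently of the configuration. In segment $r$, saturation refers to the set $Z_r=Z(U\cup\sigma(X_r))$.

*Selecting pairs.* Call $j=(r,t)$ *usable* if $A_j\cup S_j$ is saturated and $|J_j|\ge\gamma2^t$. Fix a segment $r$, and note that $H\ge L\ge1024/\beta$.

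By Proposition 4, more than $\beta H/4$ levels meet the saturation condition, except with probability at most $1/32$.

Given the side of the sibling, $|J_j|$ is uniform on $\{1,\dots,2^t\}$ or on $\{0,\dots,2^t-1\}$. Hence $\Pr[|J_j|<\gamma2^t]\le\gamma+2^{-t-1}$. The expected number of levels that violate the length condition is at most $\gamma H+1\le2\gamma H$. By Markov's inequality, fewer than $\beta H/8$ levels violate it, except with probability at most $16\gamma/\beta=1/32$.

Outside these two exceptions, some residue class modulo $\Delta$ contains at least $\beta H/(8\Delta)$ usable levels. Choose such a class without looking at $\mathcal L$, and *select* its usable active pairs. Their number is hypergeometric, with mean $\mu\ge L\beta/(8\Delta)\ge128s$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $64s$, except with probability at most $4/\mu\le1/32$.

A segment therefore fails to supply $64s$ selected pairs with probability at most $3/32$. By Markov's inequality, half or more of the segments fail with probability at most $3/16$. Also, $|U|>8Rs$ with probability at most $1/8$. So with probability at least $11/16$, there are at least $32Rs$ selected pairs and $|U|\le8Rs$. Since $\Lambda$ does not depend on $U$, it suffices to prove the bound on this event.

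*Averaging intervals.* For a selected pair $j=(r,t)$, take the measure $\nu$ on $Z_r\cap S_j$ given by Proposition 3(a). Define
$$u_j=\pm2^{-t/2}\Big(\sum_y\nu(y)\chi_y-\chi_{X_r}\Big),$$
with the plus sign if $S_j$ is to the right of $A_j$. The vector $\Pi u_j$ is supported in $U\cup\sigma(X_r)$. Consequently
$$\dim\operatorname{span}\{\Pi u_j:j\text{ selected}\}\le|U|+Rs\le9Rs.\tag{6}$$

We have $u_j=z_j+2^{-t/2}f$, where $f$ is supported on $S_j$. There, $f(i)$ equals $\nu\{y:y>i\}$ for a right sibling and $\nu\{y:y\le i\}$ for a left sibling. Thus $0\le f\le1$, and $f$ varies by at most $\nu(D)$ on a dyadic $D\subseteq S_j$. In (2) this gives $|f_D|\le\nu(D)/2$.

It follows that $u_j=Fv_j$ for a vector $v_j$ supported on the columns of $j$. By (4), the intervals $D$ of length $2^{t-l}$ satisfy
$$\sum_D\nu(D)^2\le\max_D\nu(D)\le(6/\beta)2^{-\alpha l}.$$
Using (5), we obtain
$$\|v_j\|^2\le2+\sum_{l\ge0}2^{\alpha l/2}\cdot\frac14\cdot\frac6\beta\,2^{-\alpha l}\le\frac{25}{\beta^2}.\tag{7}$$
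The vectors $v_j$ have disjoint supports, so they are orthogonal.

*Comparing ranks.* Let $G$ be the square matrix with entries $G_{j'j}=\langle z_{j'},u_j\rangle$, indexed by the selected pairs. Its diagonal entries are $|J_j|/2^t\ge\gamma$. Entries from different segments vanish.

Within a segment, consider levels $t$ and $t'$. The vector $u_j$ has at most $2^{t+1}$ nonzero entries, each at most $2^{-t/2}$. The vector $z_{j'}$ has at most $2^{t'}$ nonzero entries, each equal to $2^{-t'/2}$. Hence $|G_{j'j}|\le2\cdot2^{-|t-t'|/2}$. Selected levels differ by multiples of $\Delta$, so the off-diagonal entries of any row or column have absolute sum at most $8\cdot2^{-\Delta/2}\le\gamma/2$. The off-diagonal part then has operator norm at most $\gamma/2$, and
$$\|Gy\|\ge\tfrac\gamma2\|y\|\quad\text{for every }y.\tag{8}$$

Define a second matrix by $B_{j'j}=\langle w_{j'},v_j\rangle=\langle F^{\mathsf T}z_{j'},Pv_j\rangle$. By (7) and Bessel's inequality, its Frobenius norm satisfies $\|B\|_{\rm F}^2\le25\Lambda/\beta^2$.

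If $\sum_jy_j\Pi u_j=0$, then $\sum_jy_jv_j$ lies in the kernel of $\Pi F$. It is fixed by $P$, so $By=Gy$. By (6), such vectors $y$ form a space of dimension at least $23Rs$. Applying (8) to an orthonormal basis of this space gives $\|B\|_{\rm F}^2\ge23Rs\gamma^2/4$. The two bounds on $\|B\|_{\rm F}^2$ prove the proposition. □

### 4.6 Choice of the Parameters

PROOF OF THEOREM 3. Suppose $k\le Rs\,2^{(1-\beta)H/s}$. The events of Propositions 5 and 6 intersect, since $1/2+11/16>1$. Hence
$$\frac{Rs\gamma^2\beta^2}5\le1200^2\epsilon^2\cdot\frac{17R^2L^2}\beta.$$
We have $L=O(s\log(1/\beta)/\beta)$, and so $L^2=O(s^2/\beta^3)$. The inequality therefore implies $R\ge c_1\beta^8/(\epsilon^2s)$ for an absolute constant $0<c_1\le1$.

Now choose
$$R=\left\lfloor\frac{c_1\beta^8}{2\epsilon^2s}\right\rfloor,\qquad H=\lfloor\log(N/R)\rfloor.$$
For small enough $c$, the first upper bound on $s$ gives $R\ge1$. Since $R\le\epsilon^{-2}$, we have $H\ge n-1$, and the second upper bound on $s$ gives $H\ge L$. The choice is thus admissible, but it violates the lower bound on $R$. We conclude that
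$$k>Rs\,2^{(1-\beta)H/s}\ge\frac{c_1\beta^8}{8\epsilon^2}\,2^{(1-\beta)n/s},$$
which is (3) when $c\le c_1/8$. □

## 5. COMPARISON OF THE BOUNDS

Table 1 lists the upper bounds. We compare them with Theorem 3, first for a given size and then for a given update cost.

| Scheme | Counters | Changed per end-point |
|---|---|---|
| AMS with 4-wise range-summable variables | $O(\epsilon^{-2})$ | up to all |
| Wavelet, base $b$ | $O(b\,\epsilon^{-2})$ | $2\lceil n/\log b\rceil$ |
| Chained | $O(s^2\epsilon^{-2}2^{n/s})$ | $s$ |

Table 1: Size and update cost, for $n=\log(\epsilon^2N)>0$

### 5.1 Optimal Update Cost

**Theorem 4.** *For $0<\epsilon\le1/2$ and $32\epsilon^{-2}\le k\le N$, the least $s$ for which an $(\epsilon,k,s)$-sketch exists is*
$$\Theta\left(\min\left\{\frac1{\epsilon^2},\ \frac{\log(\epsilon^2N)}{\log(\epsilon^2k)}\right\}\right).$$

PROOF. The plain hash sketch has only $m=\lceil6/\epsilon^2\rceil$ counters, so $s\le m$ is attainable. For the other upper bound, use Theorem 2 with $b=\lfloor k/(2m)\rfloor$ and $h=\lceil n/\log b\rceil$. Here $b\ge\max\{2,\epsilon^2k/28\}$, so $\log b=\Omega(\log(\epsilon^2k))$. Since $k\le N$, we get $h=O(n/\log(\epsilon^2k))$.

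For the lower bound, $s=0$ would force $\Pi=0$, which cannot distinguish $x=z$ from $x=-z$. Let $s\ge1$ and take $\beta=1/2$. If the hypothesis of Theorem 3 fails, then $s=\Omega(\min\{\epsilon^{-2},n\})$. Otherwise (3) gives $s\ge n/(2\log(256\epsilon^2k/c))$, which is $\Omega(n/\log(\epsilon^2k))$. □

### 5.2 Optimal Size

For fixed $s$ and $\beta$, and a constant $\epsilon$ with $\epsilon^2\le c\beta^8/s$, Theorem 3 gives $k=\Omega(N^{(1-\beta)/s})$. Points, by contrast, need only a constant number of counters at this accuracy. When $\epsilon$ is smaller, $\beta$ may tend to zero.

**Theorem 5.** *There are absolute constants $c',C>0$ such that the following holds. If $n\ge2$, $\epsilon\le n^{-4}$ and $1\le s\le c'n/\log n$, the least $k$ for which an $(\epsilon,k,s)$-sketch exists satisfies*
$$n^{-C}\le\frac k{\epsilon^{-2}(\epsilon^2N)^{1/s}}\le n^C.$$

PROOF. The upper bound is Theorem 1. For the lower bound, take $c'=c/2$ and $\beta=s\log n/(cn)$. Then $1/n\le\beta\le1/2$, and
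$$\frac{c\beta n}{\log(1/\beta)}\ge s,\qquad\frac{c\beta^8}{\epsilon^2}\ge\frac{s^8}{c^7}\ge s.$$
Theorem 3 applies. Since $\beta^8\ge n^{-8}$ and $2^{-\beta n/s}=n^{-1/c}$, it gives $k\ge c\,n^{-8-1/c}\epsilon^{-2}2^{n/s}$. □

## 6. CONCLUSIONS

Fast range-summation makes it cheap to add an interval to one counter. We have determined, up to a constant factor, how many counters of a real linear size of join sketch must be changed when $32\epsilon^{-2}\le k\le N$. At size $O(\epsilon^{-2})$, changing every counter is optimal when $\epsilon^{-2}\le\log(\epsilon^2N)$, and the wavelet scheme is optimal otherwise. For larger sketches the chained scheme attains the optimal exponent $1/s$.

The lower bound counts changed counters under a worst-case error guarantee. It does not cover algorithms that buffer updates, such as that of Alman and Yu [2], or guarantees that hold only for typical data. We have not optimized the constants or evaluated the schemes experimentally. The corresponding trade-off for rectangles in two or more dimensions is not settled here.
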